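\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage{booktabs}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\E}{{\mathrm{E}}}
\newcommand{\pr}{{\mathrm{P}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cP}{\mathcal{P}}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{\bf The Identifying Power of the No-Defiers Assumption for Mediation Effects and Other Cross-World Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In randomized trials with noncompliance, the assumption of no defiers is known to be superfluous for bounding the average treatment effect: unless the data refute it, it leaves the sharp bounds unchanged. Liang and Wu (2025) asserted the same for the average causal mediation effect (ACME) and the natural direct effect (NDE). In this paper, we settle the question for the mean of every bounded function $c$ of the two potential responses and for every number $K$ of assignment levels, by finding the exact amount by which a small share of defiers can move a sharp bound. For $K=2$ the assumption is superfluous if and only if $c$ satisfies a four-point inequality. For $K\geq3$ it is superfluous if and only if $c$ is additive. As $K$ grows, the largest movement tends to twice the uniform distance from $c$ to the additive functions, for every positive share of defiers. Among all functionals of finite-valued responses, with any number of treatments, monotonicity is superfluous for every instrument exactly when the functional depends on the marginals alone. For mediation, the assertion holds for the ACME with a binary assignment and a binary mediator and fails in every other case. A share $\varepsilon$ of defiers then moves the bounds by up to $\max\{K-2,1\}\,\varepsilon$, and the published NDE bounds can certify the wrong sign.
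\end{abstract}

\section{Introduction}
\label{sec:intro}

Mediation analysis asks how much of a treatment effect passes through an intermediate variable. The usual answer splits the average treatment effect (ATE) into the average causal mediation effect (ACME) and the natural direct effect (NDE) \citep{robins1992,pearl2001}. Both are cross-world parameters: they depend on how a unit's response under treatment is paired with the same unit's response under control. Randomization does not reveal this pairing, and without further assumptions the two parameters can only be bounded \citep{sjolander2009}.

\citet{liang2025} derived such bounds for trials with noncompliance and binary variables. Their bounds are sharp when no unit defies its assignment. They also assert that the same bounds hold when defiers are allowed, so that excluding defiers adds no information. This would be valuable, because the absence of defiers can seldom be verified. It would also carry a classical phenomenon over to cross-world parameters. \citet{balke1997} found that the monotonicity assumption of \citet{imbens1994}, when compatible with the data, does not change the sharp bounds on the ATE. That finding was extended to general instruments by \citet{heckman2001}, to the marginal laws of the potential outcomes by \citet{kitagawa2021}, and to several treatments by \citet{bai2024}.

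Beyond marginal laws, the phenomenon has been examined one case at a time. \citet{kamat2019} showed that it can fail for the joint law of binary potential outcomes with a binary instrument. \citet{kolesar2026} gave sufficient conditions for it to hold for counterfactual policies. The closest work is \citet{bai2026}. For a given finite model and parameter, they reduce the largest tightening of a bound to a collection of linear programs, one for each affine piece of the bound. With a binary instrument, they show that monotonicity can tighten the bounds on the difference between the probabilities of benefit and harm. To our knowledge, no description of the parameters for which the phenomenon holds has been available.

In this paper, we give that description, together with exact constants. Theorem \ref{thm:price} expresses in closed form the worst-case effect of a small share of defiers on the sharp bound for the mean of any bounded function of the two potential responses. It allows arbitrary response spaces and any number of assignment levels, and it yields a necessary and sufficient condition for monotonicity to be superfluous. Theorem \ref{thm:total} shows that, with many levels, the identifying power of monotonicity is twice the distance of the parameter from additivity, and that an arbitrarily small share of defiers can remove all of it. Theorem \ref{thm:nonlinear} is the converse of the classical results for arbitrary functionals and several treatments. For mediation, the assertion of \citet{liang2025} turns out to be right for the ACME in their binary setting and wrong for the NDE. It fails for the ACME as well once the mediator or the assignment has a third level.

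Section \ref{sec:setup} sets up the problem. Section \ref{sec:general} treats general parameters, and Section \ref{sec:mediation} specializes to the ACME and the NDE. Section \ref{sec:examples} gives numerical illustrations, and Section \ref{sec:remarks} contains additional remarks. All proofs are in the Appendix.

\section{Problem Setup}
\label{sec:setup}

\subsection{Data Generating Mechanism}

Let $Z\in\{0,\dots,K-1\}$, $K\geq2$, be the assignment, with each level having positive probability. The levels may be two arms of a trial, increasing incentives, or judges ordered by leniency. The treatment received is $A\in\{0,1\}$. The mediator $M$ takes values in a standard Borel space with at least two points. The outcome $Y$ takes values in a Borel subset of $[0,1]$ that contains $0$ and $1$. We use the usual potential-outcome notation and number the assumptions as in \citet{liang2025}.

\begin{assumption}[Exclusion restriction]\label{a:excl}
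$Y(z,a,m)=Y(a,m)$ and $M(z,a)=M(a)$ for all $z,a,m$.
\end{assumption}
\begin{assumption}[Relevance]\label{a:rel}
$\E[A(K-1)-A(0)]\neq0$.
\end{assumption}
\begin{assumption}[Randomized assignment]\label{a:rand}
$Z$ is independent of the collection of all potential treatments, mediators and outcomes.
\end{assumption}
\begin{assumption}[No defiers]\label{a:mono}
$A(0)\leq A(1)\leq\dots\leq A(K-1)$ almost surely.
\end{assumption}

Assumptions \ref{a:excl} and \ref{a:rand} are maintained throughout. Assumption \ref{a:rel} is not needed for our inequalities, and it holds in the examples that show them to be sharp. A \emph{defier} is a unit that violates the ordering in Assumption \ref{a:mono}.

Let $W(a)=(M(a),Y(a,M(a)))$ be the potential response to treatment $a$. The general results use only that $W(a)$ takes values in a standard Borel space $\cW$, so they also cover problems with no mediator or with several. A \emph{population} $Q$ is a law of $(W(0),W(1),A(0),\dots,A(K-1))$. It generates the observable distribution $P=(\mu_z,\nu_z)_{z<K}$, where
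\[
\mu_z(B)=\pr(A(z)=0,\,W(0)\in B),\qquad \nu_z(B)=\pr(A(z)=1,\,W(1)\in B).
\]

\subsection{Parameters of Primary Interest}
\label{subsec:para}

We study lower bounds on
\[
\theta(Q)=\E[c(W(0),W(1))],
\]
where $c$ is a bounded Borel function on $\cW^2$. Upper bounds correspond to $-c$. We write $x$ for a value of $W(0)$ and $w$ for a value of $W(1)$. The function $c$ is \emph{additive} if $c(x,w)=f(x)+g(w)$, as it is for the ATE.

The ACME and the NDE are
\[
\bar\delta(a)=\E[Y(a,M(1))-Y(a,M(0))],\qquad \bar\xi(a)=\E[Y(1,M(a))-Y(0,M(a))].
\]
Let $x=(m_0,y_0)$ and $w=(m_1,y_1)$. The value $Y(1,M(0))$ equals $y_1$ if $m_0=m_1$. Otherwise it can be set to $0$ without changing $Q$. The sharp lower bounds on $\bar\delta(1)$ and $\bar\xi(0)$ are therefore those on $\theta$ with, respectively,
\begin{equation}\label{eq:costs}
c_\delta(x,w)=-(1-y_1)\one\{m_0\neq m_1\},\qquad c_\xi(x,w)=y_1\one\{m_0=m_1\}-y_0 .
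\end{equation}
Replacing $Y$ by $1-Y$ gives the upper bounds. The relabelling $(a,z)\mapsto(1-a,K-1-z)$ preserves the set of defiers and turns $\bar\delta(1)$ and $\bar\xi(0)$ into $-\bar\delta(0)$ and $-\bar\xi(1)$. Thus \eqref{eq:costs} covers all eight endpoints.

\subsection{Identification}

Let $\cP_K$ be the set of observable distributions generated by some population without defiers. These are the distributions that do not refute Assumption \ref{a:mono}. For $P\in\cP_K$ and $\varepsilon\in[0,1]$, define
\begin{align*}
L_\varepsilon(P)&=\inf\{\theta(Q): Q\text{ generates }P\text{ and has a defier share of at most }\varepsilon\},\\
G_K(\varepsilon)&=\sup_{P\in\cP_K}\{L_0(P)-L_\varepsilon(P)\}.
\end{align*}
Here $L_0$ is the sharp bound under Assumption \ref{a:mono} and $L_1$ is the sharp bound without it. Following \citet{bai2026}, we measure the identifying power of the assumption by $G_K(1)$. We call the assumption \emph{superfluous} for the bound if $G_K(1)=0$.

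\section{Identifying Power for General Parameters}
\label{sec:general}

\subsection{The Exact Effect of a Small Share of Defiers}

Let $r(x)=\inf_w c(x,w)$ and $s(w)=\inf_x c(x,w)$, and define three nonnegative functions:
\begin{gather*}
u(x,w)=c(x,w)-r(x),\qquad v(x,w)=c(x,w)-s(w),\\
S(x,w)=\sup_{x',w'}\{c(x,w)+c(x',w')-c(x,w')-c(x',w)\}.
\end{gather*}
The last is the most that can be saved by exchanging the treated response of a unit $(x,w)$ with that of another unit. Put $k=\lfloor K/2\rfloor$. Let $e_K=u+v$ if $K$ is even, and $e_K=\min\{u,v\}$ if $K$ is odd. Define
\begin{equation}\label{eq:lambda}
\lambda_K=\sup_{x,w}\Big[(k-1)\,S(x,w)+\{S(x,w)-e_K(x,w)\}^+\Big].
\end{equation}

\begin{theorem}\label{thm:price}
For every $K\geq2$ and every bounded Borel function $c$,
\[
G_K(\varepsilon)\leq\lambda_K\,\varepsilon\qquad(0\leq\varepsilon\leq1),
\]
with equality whenever $\varepsilon\leq1/(K+1)$.
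\end{theorem}

The mechanism is as follows. Suppose that a defier $(x,w)$ leaves treatment at the step at which two compliers $(x,w')$ and $(x',w)$ enter it. The values $x$ and $w$ cancel in the observed changes. An analyst who excludes defiers then infers a complier $(x',w')$, although no such unit exists. A single defier can cause this error at up to $k$ different steps.

\begin{corollary}\label{cor:class}
\emph{(a)} For $K=2$, Assumption \ref{a:mono} is superfluous if and only if
\begin{equation}\label{eq:four}
c(x',w')+r(x)+s(w)\leq c(x',w)+c(x,w)+c(x,w')\quad\text{for all }x,x',w,w'.
\end{equation}
\emph{(b)} For each $K\geq3$, Assumption \ref{a:mono} is superfluous if and only if $c$ is additive.
\end{corollary}

Condition \eqref{eq:four} is easy to check. For the probability of benefit, $c=\one\{w>x\}$, it fails at $(x,w,x',w')=(1,0,0,1)$. For $c=\mathrm{sign}(w-x)$ on $\{0,1,2\}$, it fails at $(2,0,1,1)$. These are the failures found by \citet{kamat2019} and \citet{bai2026}.

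The condition also holds for many nonadditive parameters. If $c\geq0$ and $c(x,x)=0$, then \eqref{eq:four} holds exactly when $c$ is a pseudometric. Indeed, the choice $w=x$ gives the triangle inequality, the choice $(x',w')=(w,x)$ gives symmetry, and these two properties imply \eqref{eq:four}. With a binary assignment and $\cW=[0,1]$, the assumption is thus superfluous for the lower bound on $\E|W(1)-W(0)|^p$, $p>0$, if and only if $p\leq1$.

\subsection{The Total Identifying Power}

The uniform distance from $c$ to the additive functions is
\[
d(c)=\inf_{f,g}\ \sup_{x,w}|c(x,w)-f(x)-g(w)|.
\]

\begin{theorem}\label{thm:total}
For every bounded Borel function $c$ and every $K\geq3$,
\[
\tfrac23\,d(c)\leq G_K(1)\leq2\,d(c).
\]
The upper bound also holds for $K=2$. If $n$ and $q$ are positive integers with $nq\leq K-1$, then
\[
G_K(1/q)\geq2\,d(c)\,(1-1/n)(1-1/q).
\]
In particular, $\lim_{K\to\infty}G_K(\varepsilon)=2\,d(c)$ for every $\varepsilon>0$.
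\end{theorem}

The classical results for the ATE are the case $d(c)=0$. For every nonadditive parameter, taking $n=q=\lfloor\sqrt{K-1}\rfloor$ shows that a defier share of order $K^{-1/2}$ can move the bound almost as far as abandoning Assumption \ref{a:mono} ever can.

\subsection{Nonlinear Parameters and Several Treatments}

In this subsection only, let $A\in\{0,\dots,J-1\}$ with $J\geq2$, and let $Z$ range over an arbitrary finite set. \emph{Unordered monotonicity} \citep{heckman2018} requires that, for each $a$, the events $\{A(z)=a\}$ be nested up to null sets as $z$ varies. For $J=2$, this is Assumption \ref{a:mono} for some ordering of the levels.

\begin{theorem}\label{thm:nonlinear}
Let $\cW$ be finite, and let $\Theta$ be any function of the joint law of $(W(0),\dots,W(J-1))$. The following statements are equivalent.
\begin{enumerate}
\item[\emph{(i)}] For every finite-valued instrument and every observable distribution compatible with unordered monotonicity, that assumption leaves the identified set of $\Theta$ unchanged.
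\item[\emph{(ii)}] $\Theta$ depends only on the $J$ marginal laws.
\end{enumerate}
\end{theorem}

That (ii) implies (i) is essentially the result of \citet{kitagawa2021} and \citet{bai2024}. The new part is the converse, which needs neither linearity nor continuity of $\Theta$.

\subsection{A Given Distribution and Additional Monotonicity Assumptions}
\label{subsec:restricted}

\citet{sjolander2009} and \citet{liang2025} narrow their bounds by assuming some or all of the following: $M(a)$ is nondecreasing in $a$, and $Y(a,m)$ is nondecreasing in $m$ and in $a$. These are Assumptions 5--7 of the latter paper. Such assumptions confine $(W(0),W(1))$ to a set $R\subseteq\cW^2$. The relevant function $c(x,w)$ is then the smallest unit-level effect that they permit at $(x,w)\in R$.

Let $\cW$ be finite, and let $R$ be any subset of $\cW^2$ that meets every row and every column. In this subsection all populations are supported on $R$, and $\cP_K$, $L_\varepsilon$, $G_K$, $r$ and $s$ are defined accordingly. For $P\in\cP_K$ and $1\leq j\leq K-1$, let
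\begin{equation}\label{eq:ab}
\alpha_j=\mu_{j-1}-\mu_j,\qquad\beta_j=\nu_j-\nu_{j-1}.
\end{equation}
A \emph{certificate} $\sigma$ is a list of functions $\sigma_j(x,w)=c(x,w)-f_j(x)-g_j(w)$, $0\leq j\leq K$, that are nonnegative on $R$, with $f_0=0$ and $g_K=0$. Set
\begin{align*}
V(\sigma)&=\int g_0\,d\nu_0+\sum_{j=1}^{K-1}\Big(\int f_j\,d\alpha_j+\int g_j\,d\beta_j\Big)+\int f_K\,d\mu_{K-1},\\
\Lambda(\sigma)&=\max_{R}\ \frac12\Big\{\sum_{j=1}^K|\sigma_j-\sigma_{j-1}|-\sigma_0-\sigma_K\Big\}^+ .
\end{align*}
Let $T(\alpha,\beta)$ be the infimum of $\int c\,d\gamma$ over nonnegative measures $\gamma$ on $R$ with marginals $\alpha$ and $\beta$. Writing $\iota_x$ for the unit mass at $x$, define for $(x,w)\in R$
\begin{equation}\label{eq:SR}
S_R(x,w)=\sup\{c(x,w)+T(\alpha,\beta)-T(\alpha+\iota_x,\beta+\iota_w)\},
\end{equation}
where $(\alpha,\beta)$ ranges over the marginals of finite nonnegative measures on $R$.

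\begin{theorem}\label{thm:data}
\emph{(a)} For every $P\in\cP_K$ and $\varepsilon\in[0,1]$,
\[
L_\varepsilon(P)=\max_\sigma\{V(\sigma)-\varepsilon\Lambda(\sigma)\}.
\]
Let $\lambda(P)=\min\{\Lambda(\sigma):V(\sigma)=L_0(P)\}$. Then $L_0(P)-L_\varepsilon(P)\leq\lambda(P)\varepsilon$, with equality for all small $\varepsilon$. In particular, $L_0(P)=L_1(P)$ if and only if $\lambda(P)=0$.

\emph{(b)} With $S_R$ in place of $S$ in \eqref{eq:lambda}, we have $G_K(\varepsilon)\leq\lambda_K\varepsilon$, with equality for all small $\varepsilon$. For each $K\geq4$, Assumption \ref{a:mono} is superfluous if and only if $c$ is additive on $R$.
\end{theorem}

Part (a) gives the whole sensitivity curve without enumerating the $2^K$ compliance types. \citet{kolesar2026} avoid this enumeration by a different reduction, and \citet{noack2021} uses the defier share as a sensitivity parameter for the local ATE. Additivity on a restricted support also appears in the point identification results of \citet{koch2026}.

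\section{Identifying Power for the ACME and the NDE}
\label{sec:mediation}

We return to the model of Section \ref{sec:setup}, with no restriction on the responses.

\begin{theorem}\label{thm:mediation}
Consider the sharp lower or upper bound on any of $\bar\delta(0)$, $\bar\delta(1)$, $\bar\xi(0)$ and $\bar\xi(1)$.

\emph{(a)} If $K=2$, the mediator is binary and the parameter is an ACME, then Assumption \ref{a:mono} is superfluous.

\emph{(b)} In every other case, $\lambda_K=\max\{K-2,1\}$. If $K=2$, the identifying power in these cases is $G_2(1)=1/3$.

\emph{(c)} For every $\varepsilon>0$, $G_K(\varepsilon)\to1$ as $K\to\infty$.
\end{theorem}

Part (a) confirms that the sharp ACME bounds in the setting of \citet{liang2025} do not need Assumption \ref{a:mono} when the data are compatible with it, and it extends this to bounded outcomes. Part (b) shows that this case is an exception. It also gives a simple correction. Suppose that the data do not refute Assumption \ref{a:mono} and that the defier share is at most $\varepsilon$. The bounds computed under that assumption are then valid once each endpoint is moved outward by $\max\{K-2,1\}\,\varepsilon$, and no smaller constant works for all such data.

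\section{Numerical Illustrations}
\label{sec:examples}

Table \ref{tab:example} describes nine units with binary variables and $\bar\xi(0)=-1/9$. The same observable distribution arises from two never-takers with $W(0)=(1,1)$, two always-takers with $W(1)=(1,0)$, and five compliers with $W(0)=(0,0)$ and $W(1)=(0,1)$. The data therefore cannot reveal the defiers. With $p_{yma.z}=\pr(Y=y,M=m,A=a\mid Z=z)$, Section 3.1 of \citet{liang2025} states that Assumptions \ref{a:excl}--\ref{a:rand} imply
\[
\bar\xi(0)\geq p_{000.0}+p_{010.1}-p_{101.0}+p_{101.1}-p_{110.0}+p_{110.1}-1 .
\]
The right side equals $(5+0-0+5-2+2-9)/9=1/9$. The bound declares the direct effect positive, although it is negative.

\begin{table}[h]
\centering
\caption{A population with $\bar\xi(0)=-1/9$. Responses are listed as (mediator, outcome).}
\begin{tabular}{cccccr}
\toprule
Units & $(A(0),A(1))$ & $W(0)$ & $W(1)$ & $Y(1,M(0))$ & Direct effect\\
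\midrule
2 & $(1,0)$ & $(1,1)$ & $(1,0)$ & 0 & $-1$\\
2 & $(0,1)$ & $(1,1)$ & $(0,1)$ & 0 & $-1$\\
2 & $(0,1)$ & $(0,0)$ & $(1,0)$ & 0 & $0$\\
3 & $(0,1)$ & $(0,0)$ & $(0,1)$ & 1 & $1$\\
\bottomrule
\end{tabular}
\label{tab:example}
\end{table}

The three monotonicity assumptions of Section \ref{subsec:restricted} do not remove the dependence on Assumption \ref{a:mono}. Take equal shares of defiers with $M(a)=a$ and $Y(a,m)=1$, compliers with $M(a)=0$ and $Y(a,m)=1$, and compliers with $M(a)=a$ and $Y(a,m)=m$. All three assumptions hold, and no unit has a direct effect. If Assumption \ref{a:mono} is added, the same data force a third of the units to be compliers with $W(0)=(0,0)$ and $W(1)=(0,1)$, so that $\bar\xi(0)\geq1/3$.

With many levels, a few defiers can reverse the conclusion about the mechanism. Let $K=21$. Suppose that twenty equal groups enter treatment one step at a time, and that group $j$ has $W(0)=(j\bmod2,0)$ and $W(1)=(j\bmod2,1)$. Assumption \ref{a:mono} point identifies $\bar\xi(0)=1$ and $\bar\delta(1)=0$, so that none of the effect is mediated. The construction in Appendix B, with $n=2$ and $q=10$, generates the same data with $5\%$ defiers, $\bar\xi(0)=0.1$ and $\bar\delta(1)=0.9$.

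These findings do not affect the analysis of the JOBS~II data in \citet{liang2025}. That trial has two arms, and its design excludes defiers.

\section{Additional Remarks}
\label{sec:remarks}

The classical results may suggest that monotonicity matters only for interpreting local effects. For cross-world parameters it has a second role. It makes the step at which a unit enters treatment act like a baseline covariate within whose levels both marginal laws are known, and this constrains the pairing of $W(0)$ with $W(1)$. Theorems \ref{thm:price} and \ref{thm:total} measure how much information this supplies and how quickly defiers erode it.

Since the inequality in Theorem \ref{thm:price} is linear in $\varepsilon$, it can be applied within the strata of a discrete pre-treatment covariate and averaged with the same constant. Our results concern identification and do not address sampling error. They also do not cover parameters defined through compliance types, such as the local ACME, whose target subpopulation changes when defiers are admitted.

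\newpage
\appendix
\section*{Appendix}

We use two standard facts \citep[Propositions 7.47 and 7.50]{bertsekas1978}. The infimum of a bounded Borel function over one factor of a product of standard Borel spaces is universally measurable. It is also approached, to any fixed positive accuracy, by a universally measurable selector. The same facts hold for suprema. Inside expectations, $c$, $u$, $v$ and $S$ are evaluated at $(W(0),W(1))$. Except in Appendix D, $T$ is defined with $R=\cW^2$.

\subsection*{A \ Proofs of Theorem \ref{thm:price} and Corollary \ref{cor:class}}

\subsubsection*{A.1 \ A signed decomposition}

Extend each unit's treatment sequence by $A(-1)=0$ and $A(K)=1$, and let $D_j=A(j)-A(j-1)$ for $0\leq j\leq K$. Then $\sum_jD_j=1$, $D_0=A(0)$ and $D_K=1-A(K-1)$. Call $j$ a \emph{descent} if $D_j=-1$, and let $N$ be the number of descents. Descents lie in $\{1,\dots,K-1\}$, and a unit is a defier exactly when $N\geq1$.

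For a population $Q$, define the signed measures
\[
\gamma_j(B)=\E[D_j\one\{(W(0),W(1))\in B\}],\qquad 0\leq j\leq K.
\]
They sum to the law of $(W(0),W(1))$. The population generates $P$ if and only if $\gamma_0$ has second marginal $\nu_0$, $\gamma_K$ has first marginal $\mu_{K-1}$, and each other $\gamma_j$ has the marginals $\alpha_j$ and $\beta_j$ of \eqref{eq:ab}.

A population without defiers is simply a list of nonnegative measures $\gamma_0,\dots,\gamma_K$ of total mass one. This is the familiar decomposition into always-takers, compliers and never-takers \citep{imbens1997}. Hence $P\in\cP_K$ exactly when all $\alpha_j$ and $\beta_j$ are nonnegative. Minimizing over each $\gamma_j$ separately, with selectors for $j=0$ and $j=K$, gives
\begin{equation}\label{eq:L0}
L_0(P)=\int s\,d\nu_0+\sum_{j=1}^{K-1}T(\alpha_j,\beta_j)+\int r\,d\mu_{K-1}.
\end{equation}
Now let $Q$ be any population, possibly with defiers, that generates $P\in\cP_K$. Subtracting $\theta(Q)=\sum_j\int c\,d\gamma_j$ from \eqref{eq:L0} yields
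\begin{equation}\label{eq:identity}
L_0(P)-\theta(Q)=\sum_{j=1}^{K-1}\Big\{T(\alpha_j,\beta_j)-\int c\,d\gamma_j\Big\}-\E[D_0v+D_Ku].
\end{equation}

\begin{lemma}\label{lem:reroute}
Let $\gamma^+$ and $\gamma^-$ be finite nonnegative measures on $\cW^2$. If $\gamma=\gamma^+-\gamma^-$ has nonnegative marginals $\alpha$ and $\beta$, then
\[
T(\alpha,\beta)-\int c\,d\gamma\leq\int S\,d\gamma^- .
\]
\end{lemma}

\begin{proof}
We construct nonnegative measures $\eta_n$ with the same marginals as $\gamma+2^{-n}\gamma^-$, starting from $\eta_0=\gamma^+$. Given $\eta_n$, put $\rho=2^{-n-1}\gamma^-$. Since $\alpha,\beta\geq0$, each marginal of $\rho$ is at most half the corresponding marginal of $\eta_n$.

Extend $\rho$ to a measure on quadruples as follows. Given $(x,w)$, draw $w'$ from the conditional law under $\eta_n$ of the second coordinate given that the first is $x$. Independently, draw $x'$ from the conditional law of the first coordinate given that the second is $w$. Let $\rho_1$, $\rho_2$ and $\rho_3$ be the resulting measures of $(x,w')$, $(x',w)$ and $(x',w')$.

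The density of $\rho_1$ with respect to $\eta_n$ is the density of the first marginal of $\rho$ with respect to that of $\eta_n$. Thus $\rho_1\leq\eta_n/2$, and likewise $\rho_2\leq\eta_n/2$. The measure
\[
\eta_{n+1}=\eta_n-\rho_1-\rho_2+\rho_3
\]
is therefore nonnegative. It has the marginals of $\eta_n-\rho$, as required. By the definition of $S$,
\[
\int c\,d\eta_{n+1}-\int c\,d\eta_n\leq2^{-n-1}\int(S-c)\,d\gamma^- .
\]
The increments $\eta_{n+1}-\eta_n$ are summable in total variation. So $\eta_n$ converges to a nonnegative measure with marginals $\alpha$ and $\beta$, under which the integral of $c$ is at most $\int c\,d\gamma^++\int(S-c)\,d\gamma^-$.
\end{proof}

\subsubsection*{A.2 \ The inequality}

Apply Lemma \ref{lem:reroute} to each term of \eqref{eq:identity}, with $\gamma_j^\pm(B)=\pr(D_j=\pm1,\,(W(0),W(1))\in B)$. This gives
\begin{equation}\label{eq:unit}
L_0(P)-\theta(Q)\leq\E[NS-D_0v-D_Ku].
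\end{equation}
The integrand is nonpositive when $N=0$. It remains to bound it by $\lambda_K$ for a defier.

The descents occupy disjoint adjacent pairs $(1,0)$ among the $K$ entries $A(0),\dots,A(K-1)$, so $N\leq k$. If $N\leq k-1$, the integrand is at most $(k-1)S$. If $N=k$ and $K$ is even, the pairs cover every entry, so $D_0=D_K=1$. If $N=k$ and $K$ is odd, they cover the first or the last entry, so $D_0=1$ or $D_K=1$. In all cases the integrand is at most
\[
\max\{(k-1)S,\ kS-e_K\}=(k-1)S+(S-e_K)^+\leq\lambda_K .
\]
Hence $G_K(\varepsilon)\leq\lambda_K\varepsilon$.

\subsubsection*{A.3 \ Sharpness}

Fix $x,w,x',w'$, and let $\Delta=c(x,w)+c(x',w')-c(x,w')-c(x',w)$. Fix a treatment sequence $t=(t_0,\dots,t_{K-1})$ with $N\geq1$ descents, and let $\varepsilon\leq1/(2N+1)$. This allows every $\varepsilon\leq1/(K+1)$. Form a population from the following parts:
\begin{itemize}
\item mass $\varepsilon$ of defiers with sequence $t$ and responses $(x,w)$;
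\item for each descent $j$ of $t$, two groups of mass $\varepsilon$ each, with $A(z)=\one\{z\geq j\}$ and responses $(x,w')$ and $(x',w)$;
\item never-takers for the remaining mass, placed at a point where $u\leq\kappa$, for an arbitrary $\kappa>0$.
\end{itemize}
At a descent $j$, the marginals of $\gamma_j$ are $\varepsilon\iota_{x'}$ and $\varepsilon\iota_{w'}$, and the $j$th term of \eqref{eq:identity} is $\varepsilon\Delta$. At every other $j\in\{1,\dots,K-1\}$, the measure $\gamma_j$ is zero or a positive point mass, and the term vanishes. Thus $P\in\cP_K$ and
\begin{equation}\label{eq:sharp}
G_K(\varepsilon)\geq\varepsilon\{N\Delta-t_0v(x,w)-(1-t_{K-1})u(x,w)\}-\kappa .
\end{equation}
Take the supremum over $x'$ and $w'$, and let $\kappa\to0$. Write $(10)^k$ for $k$ repetitions of the pair $1,0$. For even $K$, the sequence $(10)^k$ makes the expression in braces equal to $kS-u-v$. For odd $K$, the sequences $0(10)^k$ and $(10)^k1$ give $kS-u$ and $kS-v$. For $k\geq2$, the sequence $0(10)^{k-1}$ followed by ones gives $(k-1)S$. For $k=1$ this last value is $0$, and $G_K\geq0$ trivially. Taking the supremum over $(x,w)$ completes the proof of Theorem \ref{thm:price}. \qed

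\subsubsection*{A.4 \ Proof of Corollary \ref{cor:class}}

By Theorem \ref{thm:price}, $G_K(1)=0$ if and only if $\lambda_K=0$. For $K=2$ this says $S\leq u+v$, which is \eqref{eq:four}.

If $c$ is additive, then $S=0$ and every $\lambda_K$ vanishes. For the converse, note that $\lambda_K\geq\sup S\geq\lambda_3$ when $K\geq4$. Moreover, for all $x,x',w,w'$,
\[
\lambda_3\geq S(x,w)-u(x,w)\geq c(x',w')-c(x',w)-u(x,w').
\]
Taking the supremum over $w$ gives
\begin{equation}\label{eq:l3}
\lambda_3\geq u(x',w')-u(x,w')\qquad\text{for all }x,x',w'.
\end{equation}
If $\lambda_K=0$ for some $K\geq3$, then $u$ does not depend on its first argument, and $c=r+u$ is additive. \qed

\subsection*{B \ Proof of Theorem \ref{thm:total}}

A \emph{cycle} of length $n$ is a list $(x_i,w_i)$, $1\leq i\leq n$, with the convention $x_{n+1}=x_1$. Its \emph{gain} is
\[
\frac1n\sum_{i=1}^n\{c(x_i,w_i)-c(x_{i+1},w_i)\}.
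\]
Let $H_n$ be the supremum of the gain over cycles of length $n$, and let $H=\sup_nH_n$. Subtracting an additive function from $c$ changes no gain, so $0\leq H\leq2d(c)$.

\medskip\noindent\emph{Step 1: $H=2d(c)$.} This formula goes back to \citet{diliberto1951}. We need measurable approximants, and obtain them by a chain construction in the manner of \citet{rockafellar1966}. Fix $x_0$ and set
\[
f(x)=\inf\sum_{i=0}^{n-1}\{H-c(x_i,w_i)+c(x_{i+1},w_i)\},\qquad g(w)=\sup_x\{c(x,w)-f(x)\}-H.
\]
The infimum is over all $n\geq1$ and all chains that start at $x_0$ and end at $x_n=x$. Chains that return to $x_0$ have nonnegative sums, and any chain can be closed by one more step. Hence $f$ and $g$ are bounded. Both $-f$ and $g$ are suprema of Borel functions over finite chains, so they are universally measurable.

Extending a chain by one step shows that $f(x')\leq f(x)+H-c(x,w)+c(x',w)$. For fixed $w$, the function $c(\cdot,w)-f$ thus varies by at most $H$. Therefore
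\[
h(x,w)=c(x,w)-f(x)-g(w)\in[0,H],
\]
which gives $2d(c)\leq H$.

\medskip\noindent\emph{Step 2: the upper bound.} Equations \eqref{eq:L0} and \eqref{eq:identity} apply to $c_0(x,w)=f(x)+g(w)$, for which constant selectors suffice. Since $c_0$ is additive, each term in braces in \eqref{eq:identity} vanishes. The bound $L_0(P)$ for $c_0$ is then at most $\E[c_0]$ under every $Q$ that generates $P$. As $c_0\leq c\leq c_0+H$, we obtain $G_K(1)\leq H$.

\medskip\noindent\emph{Step 3: the lower bound for $K\geq3$.} Gains are the same for $u$ as for $c$, so \eqref{eq:l3} gives $\lambda_3\geq H$. Inequality \eqref{eq:sharp} with $K=3$, $N=1$ and $\varepsilon=1/3$ gives $G_3(1)\geq\lambda_3/3\geq H/3$. Duplicating the top level of the assignment changes neither \eqref{eq:L0} nor the set of defiers. Hence $G_K(\varepsilon)$ is nondecreasing in $K$, and $G_K(1)\geq H/3$ for all $K\geq3$.

\medskip\noindent\emph{Step 4: $H_n\geq(1-1/n)H$.} Take a cycle of any length and extend it periodically. Let $\bar h_1$ and $\bar h_2$ be the averages of $h(x_i,w_i)$ and $h(x_{i+1},w_i)$ over one period, so that the gain is $\bar h_1-\bar h_2$. Averaged over all shifts of the index, the quantity
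\[
\sum_{i=1}^nh(x_i,w_i)-\sum_{i=1}^{n-1}h(x_{i+1},w_i)
\]
equals $n\bar h_1-(n-1)\bar h_2\geq n(\bar h_1-\bar h_2)$. Choose a shift that attains at least this average. Closing its $n$ pairs into a cycle subtracts $h(x_1,w_n)\leq H$. Thus $H_n\geq\bar h_1-\bar h_2-H/n$, and we take the supremum over the original cycle.

\medskip\noindent\emph{Step 5: two populations with the same data.} Fix a cycle of length $n$. Let $U$ be the list of pairs $(x_i,w_i)$ and $U'$ the list of pairs $(x_{i+1},w_i)$. The two lists have the same marginals. Both populations below consist of $nq$ groups of equal mass.

In $Q_0$, for $0\leq\ell<q$ and $1\leq i\leq n$, one group has responses $(x_i,w_i)$ and is treated exactly when $z\geq\ell n+i$. There are no defiers, always-takers or never-takers, and each $\alpha_j$ and $\beta_j$ is zero or a point mass. By \eqref{eq:L0}, $L_0(P)$ is the average of $c$ over $U$.

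The population $Q_1$ contains $q-1$ copies of $U'$ and one copy of $U$. The $\ell$th copy of $U'$, $1\leq\ell<q$, is treated exactly when $z\geq\ell n$. The $i$th member of $U$ is treated exactly when $(z\bmod n)\geq i$ or $z\geq nq$. The defier share is at most $(n-1)/(nq)<1/q$.

Let $z=\ell n+i$ with $0\leq\ell<q$ and $0\leq i<n$. In both populations, the treated units are $\ell$ complete lists and the first $i$ members of $U$. The untreated units are $q-1-\ell$ complete lists and the other members of $U$. For $z\geq nq$, everyone is treated. So $Q_1$ also generates $P$, and $L_0(P)-\theta(Q_1)$ is $1-1/q$ times the gain of the cycle. Hence $G_K(1/q)\geq(1-1/q)H_n$. Steps 1 and 4 give the stated inequality, and $n=q=\lfloor\sqrt{K-1}\rfloor$ gives the limit. \qed

\subsection*{C \ Proof of Theorem \ref{thm:nonlinear}}

\emph{(ii) implies (i).} Let $Q^*$ satisfy unordered monotonicity, and let $Q$ be any population with the same observable distribution. For each $a$, choose $z_a$ so that $\{A(z_a)=a\}$ is the largest of the nested events under $Q^*$. Outside this event, $W(a)$ is observed at no level. Modify $Q^*$ there by redrawing $W(a)$ from its conditional law under $Q$ given $A(z_a)\neq a$. The modified population is monotone and has the same observable distribution. It also has the same marginal laws as $Q$, because the parts of those laws on $\{A(z_a)=a\}$ are observed. It therefore has the same value of $\Theta$ as $Q$.

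\medskip\noindent\emph{(i) implies (ii).} Let $\pi$ and $\pi'$ be joint laws with the same marginals, and let $\omega_1,\dots,\omega_n$ be the atoms of $\pi$. Use the instrument levels $(a,i)$ with $1\leq a<J$ and $0\leq i\leq2n$. Form $2n$ groups, where groups $i$ and $n+i$ each have response vector $\omega_i$ and mass $\pi(\omega_i)/2$. At level $(a,i)$, the first $i$ groups take treatment $a$ and the others take treatment $0$. This population satisfies unordered monotonicity.

Consider any monotone population with the same data. The events $\{A(a,i)\neq0\}$ are nested, and their probabilities increase with $i$ and do not depend on $a$. Up to null sets, they therefore equal an increasing sequence $E_0,\dots,E_{2n}$ that runs from the empty set to the whole space. Differencing the observed measures shows that on $E_i\setminus E_{i-1}$ each of $W(0),\dots,W(J-1)$ is constant, with the value that it has in group $i$. The joint law is thus $\pi$, and the identified set under monotonicity is $\{\Theta(\pi)\}$.

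Now keep the first $n$ groups, and replace the others by a single group of mass $1/2$ with law $\pi'$. At level $(a,i)$ with $i\leq n$, let groups $1,\dots,i$ take treatment $a$. At level $(a,n+i)$ with $i\geq1$, let groups $1,\dots,i$ and the new group take treatment $a$. All other units take treatment $0$. Since $\pi$ and $\pi'$ have the same marginals, the data are unchanged, while the joint law is $(\pi+\pi')/2$. By (i), $\Theta((\pi+\pi')/2)=\Theta(\pi)$. Exchanging the roles of $\pi$ and $\pi'$ gives $\Theta(\pi)=\Theta(\pi')$. \qed

\subsection*{D \ Proof of Theorem \ref{thm:data}}

\emph{Part (a).} The bound $L_\varepsilon(P)$ is the value of a feasible and bounded linear program. Its dual maximizes
\[
\sum_z\Big(\int\phi_z\,d\mu_z+\int\psi_z\,d\nu_z\Big)-\lambda\varepsilon
\]
over functions $\phi_z,\psi_z$ and $\lambda\geq0$. The constraints are
\[
\sum_z\{(1-t_z)\phi_z(x)+t_z\psi_z(w)\}\leq c(x,w)+\lambda\one\{t\text{ has a descent}\}
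\]
for all $t\in\{0,1\}^K$ and $(x,w)\in R$. Make the invertible substitution $f_j=\sum_{z<j}\phi_z$ and $g_j=\sum_{z\geq j}\psi_z$. Summation by parts turns the objective into $V(\sigma)-\lambda\varepsilon$ and the constraints into
\[
\sum_{z=0}^{K-1}t_z(\sigma_{z+1}-\sigma_z)-\sigma_K\leq\lambda\one\{t\text{ has a descent}\}.
\]
For $t_z=\one\{z\geq j\}$, this says $\sigma_j\geq0$. The maximum of the left side over all $t$ is
\[
\sum_z(\sigma_{z+1}-\sigma_z)^+-\sigma_K=\frac12\Big(\sum_{j=1}^K|\sigma_j-\sigma_{j-1}|-\sigma_0-\sigma_K\Big).
\]
The smallest feasible $\lambda$ for a certificate $\sigma$ is therefore $\Lambda(\sigma)$. This proves the formula for $L_\varepsilon(P)$.

It follows that $L_0(P)-L_\varepsilon(P)\leq\varepsilon\Lambda(\sigma)$ whenever $V(\sigma)=L_0(P)$. The value of a linear program is piecewise affine in its right-hand side, so $L_\varepsilon(P)$ is affine on some interval $[0,\varepsilon_0]$ with $\varepsilon_0>0$. A certificate that is optimal at $\varepsilon_0/2$ defines an affine minorant that touches $L_\varepsilon(P)$ at an interior point, and hence on the whole interval. This certificate has $V(\sigma)=L_0(P)$, attains $\lambda(P)$, and gives equality on $[0,\varepsilon_0]$.

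\medskip\noindent\emph{Part (b).} Regard $R$ as a bipartite graph, and let $(\alpha,\beta)$ have a coupling on $R$. By linear programming duality, there are $f$ and $g$ with $\sigma=c-f-g\geq0$ on $R$ and $T(\alpha,\beta)=\int f\,d\alpha+\int g\,d\beta$. Call an edge \emph{tight} if $\sigma=0$ on it. Every optimal coupling is supported on tight edges.

We may assume that the tight edges connect each component of $R$. To see this, note that $\alpha$ and $\beta$ give the same mass to each component of the tight graph. Adding a constant to $f$ and subtracting it from $g$ on one such component thus preserves the objective. If an edge of $R$ leaves that component, we can shift until a new edge becomes tight, and then repeat.

Given $(x,w)\in R$, take a simple tight path $x=x_1,w_1,x_2,\dots,x_n,w_n=w$. Put $\alpha'=\sum_{i\geq2}\iota_{x_i}$ and $\beta'=\sum_{i<n}\iota_{w_i}$. Both $(\alpha',\beta')$ and $(\alpha'+\iota_x,\beta'+\iota_w)$ have couplings on tight edges, and these couplings are optimal. Hence
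\begin{equation}\label{eq:path}
\sigma(x,w)=c(x,w)+T(\alpha',\beta')-T(\alpha'+\iota_x,\beta'+\iota_w)\leq S_R(x,w).
\end{equation}
By weak duality, the expression in \eqref{eq:SR} at $(\alpha,\beta)$ is at most $\sigma(x,w)$. There are finitely many simple paths, so the supremum in \eqref{eq:SR} is finite and attained.

If a signed measure $\gamma=\gamma^+-\gamma^-$ on $R$ has marginals $(\alpha,\beta)$, then \eqref{eq:path} gives
\[
T(\alpha,\beta)-\int c\,d\gamma=-\int\sigma\,d\gamma\leq\int S_R\,d\gamma^- .
\]
For $P\in\cP_K$, each $(\alpha_j,\beta_j)$ has a coupling on $R$. This inequality can therefore replace Lemma \ref{lem:reroute}, and Section A.2 applies unchanged.

For sharpness, let $(\alpha,\beta)$ attain $S_R(x,w)$. In Section A.3, replace the two complier groups at each descent by $\varepsilon$ times an optimal coupling of $(\alpha+\iota_x,\beta+\iota_w)$. The mass used is at most one for small $\varepsilon$. At each descent, $(\alpha_j,\beta_j)=\varepsilon(\alpha,\beta)$ has a coupling on $R$, so $P\in\cP_K$. Each descent contributes $\varepsilon S_R(x,w)$ to \eqref{eq:identity}, and the rest of that argument is the same.

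Finally, for $K\geq4$ we have $\lambda_K=0$ if and only if $S_R=0$. If $c$ is additive on $R$, then $S_R=0$ by \eqref{eq:SR}. If $S_R=0$, then \eqref{eq:path} gives $c=f+g$ on $R$. \qed

\subsection*{E \ Proof of Theorem \ref{thm:mediation}}

By Section \ref{subsec:para}, it suffices to treat the two functions in \eqref{eq:costs}. Both have the form $c=c_0+bI$, where $I=\one\{m_0=m_1\}$, $c_0$ is additive, and $b=b(w)\in[0,1]$ attains both $0$ and $1$. Specifically,
\[
\begin{array}{lllll}
\text{ACME:}& b=1-y_1,& c_0=-b,& u=1-b+bI,& v=bI;\\
\text{NDE:}& b=y_1,& c_0=-y_0,& u=bI,& v=1-y_0+bI.
\end{array}
\]
The function $S(x,w)$ is the supremum over $x'=(m_0',y_0')$ and $w'=(m_1',y_1')$ of
\[
b(w)\{I(x,w)-I(x',w)\}+b(w')\{I(x',w')-I(x,w')\}.
\]
If $m_0=m_1$, the supremum is $1+b$, attained with $m_0'=m_1'\neq m_0$ and $b(w')=1$. If $m_0\neq m_1$, a positive value requires $m_0'=m_1'\neq m_0$. For a binary mediator this common value must be $m_1$, and $S=1-b$. Otherwise it can be a third value, and $S=1$. We obtain the following table.
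\begin{center}
\begin{tabular}{lcccc}
\toprule
& & & \multicolumn{2}{c}{$S-u-v$}\\
\cmidrule{4-5}
Case & $S$ & $S-\min\{u,v\}$ & ACME & NDE\\
\midrule
$m_0=m_1$ & $1+b$ & $1$ & $0$ & $y_0-y_1$\\
$m_0\neq m_1$, binary mediator & $1-b$ & $1-b$ & $0$ & $y_0-y_1$\\
$m_0\neq m_1$, other mediators & $1$ & $1$ & $b$ & $y_0$\\
\bottomrule
\end{tabular}
\end{center}

The last two columns give $\lambda_2=0$ in case (a) and $\lambda_2=1$ otherwise. For $K=2k+1$, the maximum in \eqref{eq:lambda} is $2(k-1)+1=K-2$, attained in the first row with $b=1$. For $K=2k\geq4$, every row has $S\leq2$ and $S+(S-u-v)^+\leq2$. Hence $\lambda_K\leq2(k-2)+2=K-2$, with equality when $S=2$.

Next let $K=2$ and $\lambda_2=1$. Inequality \eqref{eq:sharp} with $N=1$ and $\varepsilon=1/3$ gives $G_2(1)\geq1/3$. For the reverse inequality, let $Q$ generate $P\in\cP_2$ with defier share $\varepsilon$, and let $p$ be the mass of $\alpha_1$. The complier share of $Q$ is $p+\varepsilon$, so $p+2\varepsilon\leq1$.

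The functions $c$ and $c_0$ have the same $r$ and $s$, and $c_0\leq c\leq c_0+1$. By \eqref{eq:L0}, the bound $L_0(P)$ for $c$ exceeds that for $c_0$ by at most $p$. Since $c_0$ is additive, the latter bound is at most $\E[c_0]\leq\theta(Q)$. Together with Theorem \ref{thm:price}, this gives
\[
L_0(P)-\theta(Q)\leq\min\{p,\varepsilon\}\leq1/3 .
\]

Finally, $bI\in[0,1]$ implies $2d(c)\leq1$. A cycle of two pairs, each with $b=1$ and $m_0=m_1$, and with different mediator values in the two pairs, has gain $1$. Thus $2d(c)=1$, and part (c) follows from Theorem \ref{thm:total}. \qed

\end{document}
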